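\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Us}{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp lower bounds for primal dual projection\\ with multilevel surrogates and partial observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal dual projection (PDP) method of Schiela, St\"ocklein and Weiser preconditions an optimal control problem by replacing the PDE solver with a fixed linear surrogate. They bound its condition number by $O(\nu^{-2})$, where $\nu$ is the Tychonov parameter. We show that this order is attained if a distributed control acts next to, but outside of, the observed region. The result holds on all sufficiently fine meshes for symmetric elliptic systems in dimension $d=2,3$, given a $C^1$ interface and Lipschitz coefficients near one point. It applies to every surrogate of fixed energy accuracy and bounded off-diagonal rank, in particular to any fixed number of Chebyshev accelerated V-cycles or BPX steps with local smoothers. Retuning the Tychonov parameter of the surrogate problem removes only one factor $\nu^{-1}$. A low rank correction needs rank of order at least $\min\{\nu^{-1/4},h^{-1}\}^{d-1}$ to restore robustness. For the Poisson equation on a half observed square, with Jacobi or four colour Gauss--Seidel smoothing, we also treat cycles of arbitrary shape and bound the necessary amount of smoothing level by level.
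\end{abstract}

\section{Introduction}

Many problems of optimal control and parameter identification lead, possibly after linearization, to
\begin{equation}\label{eq:ocp}
 \min_{y,u}\ \frac12\|y-y_d\|^2_{L_2(\omega)}+\frac\nu2\|u-u_d\|^2_{L_2(\omega_c)}
 \quad\mbox{s.t.}\quad Ay=u .
\end{equation}
Here $A$ is a discretized elliptic operator on a domain $\Omega$, the state is observed on $\omega\subset\Omega$, and the control acts on $\omega_c\subset\Omega$. The projected preconditioned cg method (ppcg) \cite{GHN} solves \eqref{eq:ocp} to fixed accuracy in $O(\nu^{-1/2})$ steps, each of which involves two accurate PDE solves.

To save most of these solves, Schiela, St\"ocklein and Weiser \cite{SSW} introduced the primal dual projection method. Each step minimizes the objective subject to a surrogate equation $\tilde Ay=u$, and two accurate solves then correct state and multiplier. Their $\tilde A^{-1}$ is a Chebyshev iteration, preconditioned by a multigrid V-cycle or by BPX \cite{BPX}. Let $S$ and $\tilde S$ be the true and the surrogate control-to-observation maps, and let $\varepsilon=\|S-\tilde S\|$. The speed of PDP is governed by a condition number $\kappa$, for which \cite[Prop.~5.2]{SSW} gives
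\begin{equation}\label{eq:upper}
 \kappa\le\Big(1+\frac{\|S\|^2}{\nu}\Big)\Big(1+\frac{\|\tilde S\|^2}{\nu}\Big),
 \qquad
 \kappa\le\Big(1+\frac{\varepsilon}{\sqrt\nu}+\frac{\varepsilon^2}{\nu}\Big)^2 .
\end{equation}
For a fixed surrogate both bounds are of order $\nu^{-2}$. They use no property of elliptic equations or of multigrid, and the outer iteration counts reported in \cite{SSW} grow far more slowly. One may therefore hope that \eqref{eq:upper} can be improved substantially for the surrogates that are actually used.

Earlier work does not settle this. It is known that a good preconditioner for $A$ need not yield a good preconditioner for $A^*A$, see Braess and Peisker \cite{BP} and Wathen \cite{Wathen}. For pairs of differential operators, Manteuffel and Parter \cite{MP} traced this effect to boundary conditions. Coarse grid approximations of regularized Hessians are analysed in \cite{HV,DD}, with upper bounds that require a fine enough coarse grid relative to $\nu$. Preconditioners for the full optimality system with limited observation are studied in \cite{MNN,AVBG,HH}. We are not aware of a lower bound for multilevel surrogates in the reduced Hessian of a partially observed problem.

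In this work we show that \eqref{eq:upper} cannot be improved if the control acts on the unobserved side of a $C^1$ piece of $\partial\omega$, near which the coefficients are Lipschitz. We need only two properties of the surrogate: a relative energy error below one, and bounded off-diagonal rank. For \emph{every} such surrogate and all sufficiently fine meshes we prove
\[
 (1+c/\nu)^2\le\kappa\le(1+C/\nu)^2\qquad\mbox{for all }\nu>0
\]
(Theorem~\ref{thm:main}, Corollary~\ref{cor:main}). For suitable data, PDP with exactly solved subproblems then needs of order $\nu^{-2}$ accurate PDE solves, compared to $O(\nu^{-1/2})$ for ppcg.

The cause is a conflict between finite rank and unique continuation. Finite rank produces controls that the true state transmits to $\omega$, while the surrogate state does not. Less obviously, it also forces the existence of controls that only the surrogate transmits. Each kind contributes one factor $\nu^{-1}$. We use the duality between unique continuation and Runge approximation \cite{Lax}, which also underlies the localized potentials of \cite{Gebauer}.

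Our rank bound does not apply to W-cycles or nested iteration. For a Poisson model problem with Jacobi or four colour Gauss--Seidel smoothing, Theorem~\ref{thm:square} covers these as well, with arbitrary coarse grid solvers and explicit dependence on the number of smoothing steps.

\section{PDP for problems with partial observation}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron, and let $\omega,\omega_c\subset\Omega$ be open. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L_2$ products and norms, and extend functions by zero. Let $Y$ be a closed space with $H^1_0(\Omega,\R^q)\subset Y\subset H^1(\Omega,\R^q)$. Assume that
\[
 a(y,w)=\int_\Omega \CC\nabla y:\nabla w\,dx
\]
is elliptic on $Y$, with a symmetric coefficient tensor $\CC$. We fix $\alpha,\beta>0$ with $|\CC|\le\beta$ and $\|w\|_A^2:=a(w,w)\ge\alpha\|\nabla w\|^2$ on $Y$. Diffusion and linear elasticity are included.

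\begin{assumption}\label{as:geo}
There is a point $x_0\in\Omega\cap\partial\omega$ with a neighbourhood in which $\CC$ is Lipschitz, $\partial\omega$ is a $C^1$ hypersurface, one side of it belongs to $\omega$, and the other side belongs to $\omega_c\setminus\omega$.
\end{assumption}

For example, this holds for Lipschitz coefficients if $\omega_c=\Omega$ and $\omega$ is a ball or a box compactly contained in $\Omega$.

Let $Y_h\subset Y$ be a Lagrange finite element space of fixed degree on a quasi-uniform, shape regular mesh of size $h$, with nodal interpolation $I_h$. Let $A:Y_h\to Y_h^*$ be induced by $a$. A function $f\in L_2$ acts as the load $(f,\cdot)\in Y_h^*$. The control space is any finite dimensional $U_h$ with $Y_h|_{\omega_c}\subset U_h\subset L_2(\omega_c,\R^q)$.

A \emph{surrogate of accuracy} $\Lambda<1$ is a linear map $\tilde A^{-1}:Y_h^*\to Y_h$ with
\[
 \|\tilde A^{-1}f-A^{-1}f\|_A\le\Lambda\|A^{-1}f\|_A\qquad\forall f\in Y_h^*.
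\]
This is the accuracy requirement of \cite{SSW}. It implies
\begin{equation}\label{eq:coercive}
 f(\tilde A^{-1}f)\ge(1-\Lambda)\|A^{-1}f\|_A^2,\qquad
 \|\tilde A^{-1}f\|_A\le2\|A^{-1}f\|_A ,
\end{equation}
and the same inequalities hold for the adjoint $\tilde A^{-*}$.

Set $Su=(A^{-1}u)|_\omega$ and $\tilde Su=(\tilde A^{-1}u)|_\omega$. On $U_h$ we define the reduced Hessians
\[
 \Hs=S^*S+\nu I,\qquad\tilde\Hs=\tilde S^*\tilde S+\tilde\nu I ,
\]
and denote by $\kappa(\Hs,\tilde\Hs)$ the ratio of the extreme eigenvalues of $\tilde\Hs^{-1}\Hs$. By \cite[Secs.~4 and 5.2]{SSW}, PDP with exactly solved subproblems is steepest descent with exact line search for $\Hs$, preconditioned by $\tilde\Hs$. The choice made there is $\tilde\nu=\nu$, in which case we simply write $\kappa$. We admit any $\tilde\nu>0$ to see whether retuning helps.

All our lower bounds rest on the following observation.

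\begin{lemma}\label{lem:two}
Let $s>0$, and let $\Us^+,\Us^-\subset L_2(\omega_c,\R^q)$ be subspaces of dimension $k$ such that
\begin{align}
 \tilde Su&=0, & \|Su\|&\ge s\|u\| && \forall u\in\Us^+,\label{eq:hidden}\\
 Su&=0, & \|\tilde Su\|&\ge s\|u\| && \forall u\in\Us^-.\label{eq:phantom}
\end{align}
If $R$ is symmetric on $U_h$, $\rank R<k$, and $\tilde\Hs+R$ is positive definite, then
\[
 \kappa(\Hs,\tilde\Hs+R)\ge\Big(1+\frac{s^2}{\nu}\Big)\Big(1+\frac{s^2}{\tilde\nu}\Big).
\]
\end{lemma}
\begin{proof}
The $L_2$ projection onto $U_h$ preserves loads and does not increase norms. It therefore preserves \eqref{eq:hidden} and \eqref{eq:phantom} and is injective on $\Us^\pm$, so we may assume $\Us^\pm\subset U_h$. Both spaces contain a nonzero element of $\ker R$. The quotient $(\Hs u,u)/((\tilde\Hs+R)u,u)$ is at least $(s^2+\nu)/\tilde\nu$ at the first element and at most $\nu/(s^2+\tilde\nu)$ at the second.
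\end{proof}

We call the elements of $\Us^+$ \emph{hidden controls} and those of $\Us^-$ \emph{phantom controls}.

\section{Multilevel surrogates and off-diagonal rank}\label{sec:ml}

We say that a surrogate has \emph{off-diagonal rank at most} $r$ if, for every ball with $B_{2\ell}(x)\subset\Omega$,
\begin{equation}\label{eq:rank}
 \dim\big\{(\tilde A^{-1}f)|_{\Omega\setminus B_{2\ell}(x)}:\ f\in L_2(B_\ell(x),\R^q)\big\}\le r ,
\end{equation}
and the same holds for $\tilde A^{-*}$. The true inverse has such a property approximately, which is the basis of hierarchical matrix methods \cite{BebH}. Multilevel solvers have it exactly, as we now verify.

Let $Y_0\subset\dots\subset Y_J=Y_h$ arise by uniform refinement of a fixed mesh, with mesh sizes $h_j=2^{-j}h_0$ and scalar nodal basis functions $\varphi_{j,p}$. A \emph{sweep} on level $l$ is a map
\[
 f\mapsto\sum_p\varphi_{l,p}\,D_p\,f(\varphi_{l,p}),\qquad D_p\in\R^{q\times q},
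\]
where $f(\varphi_{l,p})\in\R^q$ is taken componentwise. A damped point or block Jacobi step is one sweep. A coloured Gauss--Seidel step is one sweep per colour. A \emph{coarse call} on level $j$ applies an arbitrary linear map $Y_j^*\to Y_j$ to the restriction of $f$ to $Y_j$.

We call $\tilde A^{-1}$ a \emph{scheme over level} $j$ if it is computed by a finite recursion
\begin{equation}\label{eq:scheme}
 z_i=R_i\Big(\xi_if-A\sum_{i'<i}\xi_{ii'}z_{i'}\Big),\qquad
 \tilde A^{-1}f=\sum_i\xi_i'z_i ,
\end{equation}
with fixed real coefficients, where each $R_i$ is a sweep on a level $l>j$ or a coarse call on level $j$. The number of sweeps on level $l$ is denoted by $n_l$.

Galerkin multigrid cycles with these smoothers, BPX, and their polynomial accelerations are schemes over every level $j$: all the work done during one visit to the levels $\le j$ forms one coarse call. Note that $A$ does not enlarge supports, and that a sweep on level $l$ enlarges them by at most $2h_l$.

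\begin{lemma}\label{lem:rank}
Let $m,n\ge1$. Suppose that $\tilde A^{-1}$ is symmetric and is, for every $j$, a scheme over level $j$ with at most $m$ coarse calls and $n_l\le n$ for all $l$. Then its off-diagonal rank is at most $Cmn^d$, with $C$ independent of $J$.
\end{lemma}
\begin{proof}
Given $B_\ell(x)$, let $j$ be the least level with $2nh_j<\ell$, or $j=J$ if there is none. Then $j=0$ or $\ell\le4nh_j$. In both cases at most $Cn^d$ basis functions of $Y_j$ meet $B_{2\ell}(x)$.

Let $f$ be supported in $B_\ell(x)$, and run \eqref{eq:scheme} with the results of all coarse calls replaced by zero. Since $2n\sum_{l>j}h_l<\ell$, all quantities of this run are supported in $B_{2\ell}(x)$. The requirement that the arguments of all its coarse calls vanish on $Y_j$ thus consists of at most $Cmn^d$ linear conditions on $f$. Under these conditions the true run coincides with the modified one, by induction on $i$. Hence $\tilde A^{-1}f$ vanishes outside $B_{2\ell}(x)$.
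\end{proof}

The surrogate of \cite[Sec.~6]{SSW}, with $m$ applications of the V-cycle or of BPX, has $n\le2m$. Its off-diagonal rank is therefore $O(m^{d+1})$, uniformly in $h$.

\section{A general lower bound}\label{sec:general}

In this section Assumption~\ref{as:geo} holds, and $\tilde A^{-1}$ is any surrogate of accuracy $\Lambda<1$ and off-diagonal rank at most $r$. Constants $c,C>0$ may depend on the continuous problem, the mesh family, $\Lambda$, and $r$. They do not depend on $h$, $\nu$, $\tilde\nu$, the integer $k$ below, or the particular surrogate.

We choose coordinates in which $e_d$ is the outer normal of $\omega$ at $x_0$. We write $B_t$ for balls around the origin and $B_t^\pm=B_t\cap\{\pm x_d>0\}$. Let $a_0$ be the form with the constant tensor $\CC_0=\CC(x_0)$, and $L_0=-\dv\CC_0\nabla$. Concentrating test functions at $x_0$ shows that $a_0(w,w)\ge\alpha\|\nabla w\|^2$ for all $w\in C_c^\infty$. So $L_0$ is strongly elliptic with constant coefficients, and weak solutions of $L_0y=0$ are real analytic \cite{John}. This is the only form of unique continuation that we need.

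For $0<\eta\le1$ we call a ball $B_{3\ell}(x)\subset\Omega$ \emph{$\eta$-flat} if $h\le\eta\ell$ and if, after the translation and dilation that map it to $B_3$,
\begin{gather*}
 B_3\cap\{x_d<-\eta\}\subset\omega,\qquad
 B_3\cap\{x_d>\eta\}\subset\omega_c\setminus\omega,\\
 \|\CC-\CC_0\|_{W^{1,\infty}(B_3)}\le\eta .
\end{gather*}
This rescaling leaves $\alpha,\beta,\Lambda,r$ unchanged. It multiplies $A^{-1}$ and $\tilde A^{-1}$, regarded as operators on $L_2$, by $\ell^{-2}$.

\subsubsection*{Hidden controls}

A single control with $\tilde Su=0$ is obtained directly from \eqref{eq:rank}. We have to make sure that the true responses of many such controls neither vanish nor cancel on $\omega$.

\begin{lemma}\label{lem:hidden}
There are $\eta,c>0$ with the following property. Given $k$ disjoint $\eta$-flat balls of radius $3\ell$, there is a space $\Us^+$ of dimension $k$ that satisfies \eqref{eq:hidden} with $s=c\ell^2$.
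\end{lemma}
\begin{proof}
Let $B'=B_{1/2}(2e_d)$. The operator $L_0$ lowers the degree of polynomials by two. Since $d\ge2$, counting dimensions shows that its polynomial kernel is infinite dimensional. We fix a space $F$ of dimension $r+1$ that consists of functions $p\,1_{B'}$, where $p$ is a polynomial with $L_0p=0$ and $\int_{B'}p=0$.

We claim that there are $\eta,C>0$ such that in every rescaled $\eta$-flat ball
\begin{equation}\label{eq:local}
 \|u\|\le C\|y\|_{L_2(\omega\cap B_3)}+\frac\alpha2\|\nabla y\|_{L_2(B_3)},
\end{equation}
whenever $u\in F$ and $y\in H^1(B_3)$ satisfy $a(y,w)=(u,w)$ for all $w\in Y_h$ supported in $B_3$.

Suppose not. Then there are $\eta_i$-flat configurations with $\eta_i\to0$, and pairs $(u_i,y_i)$ as above, with
\[
 \|u_i\|=1,\qquad\|\nabla y_i\|_{L_2(B_3)}\le2/\alpha,\qquad
 \|y_i\|_{L_2(B_3\cap\{x_d<-1\})}\to0 .
\]
By Poincar\'e's inequality $y_i$ is bounded in $H^1(B_3)$. Along a subsequence, $y_i\rightharpoonup y$ and $u_i\to u=p\,1_{B'}\in F$. Testing with interpolants of smooth functions gives $a_0(y,w)=(u,w)$ for all $w\in C_c^\infty(B_3)$.

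Hence $y$ is analytic in the connected set $B_3\setminus\overline{B'}$. It vanishes for $x_d<-1$, so it is supported in $\overline{B'}$. We test with a function that equals $p$ near $\overline{B'}$ and obtain
\[
 1=(u,p)=a_0(y,p)=(y,L_0p)=0 .
\]
This contradiction proves \eqref{eq:local}.

Now let $Q_1,\dots,Q_k$ be the given balls. In each of them, the copy of the doubled ball $B_1(2e_d)$ lies in $\omega_c\setminus\omega$. By \eqref{eq:rank}, the copy of $F$ contains some $u_i\ne0$ with $\tilde Su_i=0$. Let $\Us^+$ be the span of these functions, let $u\in\Us^+$, and put $y=A^{-1}u$. In the original variables \eqref{eq:local} reads
\[
 \ell^2\|u\|_{L_2(Q_i)}\le C\|y\|_{L_2(\omega\cap Q_i)}+\frac\alpha2\,\ell\,\|\nabla y\|_{L_2(Q_i)} .
\]
Taking the Euclidean norm over $i$ gives $\ell^2\|u\|\le C\|Su\|+\frac\alpha2\ell\|\nabla y\|$. Each $u_i$ has mean zero on a ball of diameter $\ell$, so Poincar\'e's inequality yields
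\[
 \alpha\|\nabla y\|^2\le(u,y)\le\ell\,\|u\|\,\|\nabla y\| .
\]
Together, these estimates give $\ell^2\|u\|\le2C\|Su\|$.
\end{proof}

\subsubsection*{Phantom controls}

A load on the interface can be imitated in two ways: by a load $f$ inside $\omega$, and by a control $u$ whose true state vanishes on $\omega$. The second imitation is valid only against test functions of small support. Finite rank allows us to make $\tilde A^{-*}f$ such a test function. Then $(f,\tilde A^{-1}u)$ is close to $(f,\tilde A^{-1}f)$, which is positive.

\begin{lemma}\label{lem:phantom}
There are $\eta,c>0$ with the following property. Given $k$ disjoint $\eta$-flat balls of radius $3\ell$, there is a space $\Us^-$ of dimension $k$ that satisfies \eqref{eq:phantom} with $s=c\ell^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: approximation of interface loads.}
Let $W=H_0^1(B_2,\R^q)$ with the norm $\|\nabla w\|$, and let $|\cdot|_*$ be the dual norm. Since $d\ge2$, we can fix a space $\mathcal L\subset W^*$ of dimension $r+1$ that consists of integrals over the disc $B_1\cap\{x_d=0\}$ against smooth densities. Consider the following two subspaces of $W^*$:
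\[
 \{(f,\cdot):f\in C_c^\infty(B_1^-)\},\qquad
 \{a_0(v,\cdot):v\in C_c^\infty(B_3^+)\}.
\]
If $w\in W$ is annihilated by the first, then $w=0$ on $B_1^-$. If it is annihilated by the second, then its extension by zero solves $L_0w=0$ in $B_3^+$. This extension vanishes on $B_3^+\setminus\overline{B_2}$, so $w=0$ on $B_3^+$ by analyticity. In both cases the trace of $w$ on the disc is zero. By the Hahn--Banach theorem, $\mathcal L$ lies in the closure of each of the two subspaces.

Put $\delta=(1-\Lambda)\sqrt{\alpha/\beta}/24\le1/24$, and let $\hat\sigma\in W$ be the Riesz representative of $\sigma\in\mathcal L$. Approximating on a basis of $\mathcal L$, we obtain linear maps
\[
 \sigma\mapsto f_\sigma\in C_c^\infty(B_1^-),\qquad
 \sigma\mapsto v_\sigma\in C_c^\infty(B_3^+),\qquad
 \sigma\mapsto w_\sigma\in C_c^\infty(B_2)
\]
such that, for $|\sigma|_*=1$,
\[
 |(f_\sigma,\cdot)-\sigma|_*\le\delta,\qquad
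 |a_0(v_\sigma,\cdot)-\sigma|_*\le\delta,\qquad
 \|\nabla(w_\sigma-\hat\sigma)\|\le\delta .
\]
These maps do not depend on the mesh or on the particular surrogate, and their ranges are finite dimensional. We can therefore choose $\eta$ so small that the following holds in every rescaled $\eta$-flat ball, for all $|\sigma|_*=1$:
\begin{itemize}
\item $\supp f_\sigma\subset\omega$ and $I_hw_\sigma\in W$;
\item the union $K$ of the elements that meet $\supp v_\sigma$ lies in $B_3\cap\{x_d>\eta\}$;
\item $\|\nabla(I_hw_\sigma-\hat\sigma)\|\le2\delta$ and $|a(I_hv_\sigma,\cdot)-(f_\sigma,\cdot)|_*\le3\delta$.
\end{itemize}
Testing $f_\sigma$ with $I_hw_\sigma$ then shows
\begin{equation}\label{eq:energy}
 \|A^{-1}f_\sigma\|_A\ge\frac{1-2\delta-\delta(1+2\delta)}{\sqrt\beta\,(1+2\delta)}\ge\frac1{2\sqrt\beta}.
\end{equation}

\emph{Step 2: one ball.}
By \eqref{eq:rank} for $\tilde A^{-*}$, there is $\sigma\in\mathcal L$ with $|\sigma|_*=1$ such that $g=\tilde A^{-*}f_\sigma$ vanishes outside $B_2$. Thus $g\in W\cap Y_h$. Let $E=\|A^{-1}f_\sigma\|_A$. From \eqref{eq:coercive}, \eqref{eq:energy}, and the choice of $\delta$ we get
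\begin{equation}\label{eq:pairing}
 a(I_hv_\sigma,g)\ge(f_\sigma,g)-3\delta\|\nabla g\|
 \ge E\Big((1-\Lambda)E-\frac{6\delta}{\sqrt\alpha}\Big)\ge\frac{1-\Lambda}{8\beta}.
\end{equation}
For $w\in Y_h$, integration by parts, the interpolation estimate, and the inverse inequality give
\begin{align*}
 |a(I_hv_\sigma,w)|&\le\|\dv\CC\nabla v_\sigma\|\,\|w\|_{L_2(K)}
 +\beta\|\nabla(I_hv_\sigma-v_\sigma)\|\,\|\nabla w\|_{L_2(K)}\\
 &\le C\|w\|_{L_2(K)} .
\end{align*}
So there is $u\in L_2(K,\R^q)$ with $\|u\|\le C$ and $(u,w)=a(I_hv_\sigma,w)$ for all $w\in Y_h$. Its state $A^{-1}u=I_hv_\sigma$ vanishes on $\omega$. Moreover, $(f_\sigma,\tilde A^{-1}u)=(u,g)$ equals the left hand side of \eqref{eq:pairing}.

\emph{Step 3: many balls.}
We return to the original variables and normalize. The $i$-th ball provides $u_i\in L_2(\omega_c,\R^q)$ and $f_i\in L_2(\omega,\R^q)$ of norm one with
\[
 Su_i=0,\qquad(f_i,\tilde Su_i)\ge c\ell^2 .
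\]
The functions $u_i$, $f_i$, and $\tilde A^{-*}f_i$ are all supported in that ball. Hence both families are orthonormal, and $(f_i,\tilde Su_{i'})=0$ for $i\ne i'$. For $u=\sum t_iu_i$ and $f=\sum t_if_i$ we conclude $(f,\tilde Su)\ge c\ell^2\|f\|\,\|u\|$. So the $u_i$ span the required space.
\end{proof}

\subsubsection*{Condition number estimates}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:geo} hold, and let $\Lambda<1$ and $r\in\mathbb N$. There is $c>0$ with the following property. For every surrogate of accuracy $\Lambda$ and off-diagonal rank at most $r$, and every integer $1\le k\le ch^{1-d}$, there are spaces $\Us^\pm$ of dimension $k$ that satisfy \eqref{eq:hidden} and \eqref{eq:phantom} with
\[
 s=s_k:=c\,k^{-2/(d-1)} .
\]
Consequently, for all $\nu,\tilde\nu>0$ and all symmetric $R$ of rank less than $k$ such that $\tilde\Hs+R$ is positive definite,
\[
 \kappa(\Hs,\tilde\Hs+R)\ge\Big(1+\frac{s_k^2}{\nu}\Big)\Big(1+\frac{s_k^2}{\tilde\nu}\Big).
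\]
\end{theorem}
\begin{proof}
Fix $\eta$ small enough for Lemmas~\ref{lem:hidden} and~\ref{lem:phantom}. In a sufficiently small neighbourhood of $x_0$, the interface is a graph of slope at most $\eta/3$, and every ball inside it satisfies the condition on $\CC$ in the definition of flatness. A ball $B_{3\ell}(x)$ inside this neighbourhood with centre on $\partial\omega$ is therefore $\eta$-flat as soon as $h\le\eta\ell$.

There is room for $k$ disjoint balls of this kind with $\ell=c'k^{-1/(d-1)}$. The condition $h\le\eta\ell$ then means $k\le(\eta c'/h)^{d-1}$. The two lemmas provide $\Us^\pm$, and Lemma~\ref{lem:two} gives the last assertion.
\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main} there are $h_*,c,C>0$ such that the following holds for $h\le h_*$ and all $\nu,\tilde\nu>0$.
\begin{enumerate}
\item[(i)] $(1+c/\nu)(1+c/\tilde\nu)\le\kappa(\Hs,\tilde\Hs)\le(1+C/\nu)(1+C/\tilde\nu)$.
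\item[(ii)] If $R$ is symmetric, $\tilde\Hs+R$ is positive definite, and $\kappa(\Hs,\tilde\Hs+R)\le\bar\kappa$, then
\[
 1+\rank R\ge c\,\min\{(\bar\kappa\nu)^{-1/4},h^{-1}\}^{d-1}.
\]
\item[(iii)] Let $\tilde\nu=\nu$. There are data $y_d,u_d$ for which PDP, started at zero and with exactly solved subproblems, needs at least $c\,\nu^{-2}\ln(1/\Lambda_{\rm PDP})$ steps to reduce the energy error by a factor $\Lambda_{\rm PDP}\in(0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bound in (i) is the case $k=1$, $R=0$. For the upper bound we argue as in \cite{SSW}. The eigenvalues of $\tilde\Hs^{-1}\Hs$ lie between $\nu/(\|\tilde S\|^2+\tilde\nu)$ and $(\|S\|^2+\nu)/\tilde\nu$, and both norms are bounded by ellipticity and \eqref{eq:coercive}.

For (ii) take $k=1+\rank R$. Then either $k>ch^{1-d}$ or $s_k^2\le\bar\kappa\nu$.

For (iii) we use the classical worst case of steepest descent. Let $z_\pm$ be $\tilde\Hs$-orthonormal eigenvectors for the extreme eigenvalues $\lambda_-<\lambda_+$. If the error is a multiple of $z_-/\lambda_-\pm z_+/\lambda_+$, the exact step size is $2/(\lambda_-+\lambda_+)$. The next error is then of the same form, and its $\Hs$-norm is smaller by exactly the factor $(\kappa-1)/(\kappa+1)$. Any initial error $e$ is realized by the data $u_d=-e$, $y_d=A^{-1}u_d$. The claim follows from (i) and $\ln\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$.
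\end{proof}

\begin{remark}
By (i), both factors in the first estimate of \eqref{eq:upper} are necessary. The best choice of $\tilde\nu$ gives order $\nu^{-1}$ as $\nu\to0$. This order is already achieved by preconditioning $\Hs$ with the identity, that is, without any surrogate.
\end{remark}

\section{Application to multigrid cycles of arbitrary shape}

The constants of Section~\ref{sec:general} depend on $r$ in a way that is not explicit. For a model problem we now give explicit bounds, which also allow any number of coarse calls.

Let $\Omega=(0,1)^2$, $Y=H_0^1(\Omega)$, and $a(y,w)=(\nabla y,\nabla w)$. Let $Y_j$ be the bilinear elements on squares of side $h_j=2^{-j}$. The lower half $\omega=(0,1)\times(0,\frac12)$ is observed, and $\omega_c$ contains the upper half. We require that in each sweep the weight $D_p$ depends only on the parities of the two grid indices of $p$. This covers Jacobi steps with arbitrary damping parameters and four colour Gauss--Seidel steps. We take $\tilde\nu=\nu$ and measure the smoothing above level $j$ by
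\[
 N_j=\sum_{l>j}2^{j-l}n_l .
\]

\subsection{A lower bound on each level}

\begin{theorem}\label{thm:square}
In this setting, let $3\le j<J$, and let $\tilde A^{-1}$ be a scheme over level $j$ of accuracy $\Lambda<1$ with $N_j\le1/(8h_j)$. Then
\[
 \kappa\ge\Big(1+c\,e^{-22N_j}\,\frac{h_j^4}{\nu}\Big)^2\qquad\forall\nu>0,
\]
where $c>0$ depends only on $\Lambda$.
\end{theorem}
\begin{proof}
Put $\ell=h_j\le\frac18$ and $\varrho=2\ell N_j=\sum_{l>j}2n_lh_l\le\frac14$.

\emph{Step 1: loads that do not reach the coarse grid.}
As in the Fourier analysis of multigrid \cite{Hackbusch}, we use modes that are annihilated by restriction. Call a function \emph{odd} if it changes sign under reflection in each line $x_1\in\ell\mathbb Z$, wherever both points lie in $\Omega$.

If $f$ and $z\in Y_h$ are odd, the functional $\xi f-Az$ takes opposite values on basis functions that are mirror images of each other. Every basis function of $Y_j$ is its own mirror image, so a coarse call returns zero. On the levels $l>j$ mirrored nodes have the same parities, so a sweep returns an odd function. By induction, for odd $f$ only sweeps contribute to \eqref{eq:scheme}. The support of $\tilde A^{-1}f$ then extends at most $\varrho$ beyond that of $f$ in the $x_2$ direction.

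\emph{Step 2: the true state.}
Let $\psi$ be the interpolant of $\sin(\pi x_1/\ell)$ on the finest grid, normalized in $L_2(0,1)$, and let $\theta=\pi h/\ell\le\pi/2$. Then $\psi$ is a discrete Dirichlet eigenfunction with eigenvalue
\[
 \mu=\frac6{h^2}\,\frac{1-\cos\theta}{2+\cos\theta},\qquad\pi^2\le\mu\ell^2\le15 .
\]
Therefore $A^{-1}(\psi\otimes g)=\psi\otimes y$, where $y$ is the linear finite element solution of $-y''+\mu y=g$, $y(0)=y(1)=0$. The matrix of this problem is $b\,\mathrm{tridiag}(-1,2\cosh\tau,-1)$, with
\[
 b=\frac1h-\frac{\mu h}6\in\Big[\frac1{2h},\frac1h\Big],\qquad
 \sinh^2\frac\tau2=\frac{3\sin^2(\theta/2)}{1+2\cos\theta}.
\]
In particular $\theta/2\le\tau\le\sqrt3\,\theta$. Hence $\zeta=\tau/h$ satisfies $\pi/2\le\zeta\ell\le\sqrt3\,\pi$, and $b\sinh\tau\le C/\ell$.

Let $\phi$ be the interpolant of $\sinh(\zeta t)$. The explicit inverse of the tridiagonal matrix gives, for $g$ supported in $[\frac12,1]$,
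\begin{equation}\label{eq:green}
 y(t)=\frac{\phi(t)}{b\,\phi(1)\sinh\tau}\int_{1/2}^1g(t')\,\phi(1-t')\,dt'
 \qquad\mbox{for }t\le\tfrac12 .
\end{equation}

\emph{Step 3: a hidden control.}
Let $u_1=\psi\otimes1_I$ with $I=(\frac12+\varrho,\frac12+\varrho+\ell)$. By Step~1, $\tilde Su_1=0$. We have $\phi(t)\ge\sinh(\zeta t)\ge ce^{\zeta t}$ for $t\ge\ell$, and $\phi(1)\le e^\zeta$. Also $1-t'\ge\ell$ for $t'\in I$. So \eqref{eq:green} yields $y\ge c\ell^2e^{-\zeta\varrho}$ on $(\frac12-\ell,\frac12)$, and thus
\begin{equation}\label{eq:u1}
 \|Su_1\|\ge c\,\ell^2e^{-\zeta\varrho}\|u_1\| .
\end{equation}

\emph{Step 4: a phantom control.}
Let $\sqrt\delta=(1-\Lambda)/28$, and define two thin layers on opposite sides of the interface:
\[
 u_0=\frac1{\delta\ell}\,\psi\otimes1_{(1/2,\,1/2+\delta\ell)},\qquad
 f=\frac1{\delta\ell}\,\psi\otimes1_{(1/2-\delta\ell,\,1/2)} .
\]
They differ by a shift of length $\delta\ell$, so $|(u_0-f,w)|\le\sqrt{\delta\ell}\,\|w\|_A$ for $w\in Y$.

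Let $\chi$ be the hat function of height one on $[\frac12-\ell,\frac12+\ell]$. Then $(u_0,\psi\otimes\chi)\ge\frac12$ and $\|\psi\otimes\chi\|_A^2\le12/\ell$. Hence $E:=\|A^{-1}u_0\|_A\ge\sqrt\ell/7$, and \eqref{eq:coercive} gives
\[
 (f,\tilde A^{-1}u_0)\ge(1-\Lambda)E^2-2\sqrt{\delta\ell}\,E\ge\tfrac12(1-\Lambda)E^2\ge c\ell .
\]
Since $\|f\|=\|u_0\|=(\delta\ell)^{-1/2}$, this shows $\|\tilde Su_0\|\ge c\ell^2\|u_0\|$.

By \eqref{eq:green}, $Su_0=\gamma Su_1$ for some $\gamma\in\R$. From $\|Su_0\|\le\mu^{-1}\|u_0\|\le\ell^2\|u_0\|$ and \eqref{eq:u1} we get $\|\gamma u_1\|\le Ce^{\zeta\varrho}\|u_0\|$. So $u_2=u_0-\gamma u_1$ satisfies
\[
 Su_2=0,\qquad\|\tilde Su_2\|=\|\tilde Su_0\|\ge c\,\ell^2e^{-\zeta\varrho}\|u_2\| .
\]
We apply Lemma~\ref{lem:two} with $k=1$ and use $2\zeta\varrho\le4\sqrt3\,\pi N_j\le22N_j$.
\end{proof}

Two choices of $j$ are of particular interest. Suppose first that $\tilde A^{-1}$ is a scheme over every level with $n_l\le n$, as for V-cycles and BPX, and that $h\le1/(16n)$. Choosing $1/(16n)<h_j\le1/(8n)$ gives
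\begin{equation}\label{eq:V}
 \kappa\ge\big(1+c\,n^{-4}e^{-22n}\,\nu^{-1}\big)^2 .
\end{equation}
The rule $\varepsilon\sim\sqrt\nu$ of \cite{SSW} costs $O(\ln(1/\nu))$ Chebyshev steps. By \eqref{eq:V}, no choice of polynomial reduces this order on such meshes.

Next, take $j=J-1$. If $J\ge4$ and $n_J\le1/(8h)$, we obtain
\begin{equation}\label{eq:W}
 \kappa\ge\big(1+c\,e^{-11n_J}\,h^4\nu^{-1}\big)^2 .
\end{equation}
This holds whatever is done on the coarser grids. It thus covers W-cycles, nested iteration, and two-grid methods with exact coarse solves.

\subsection{Comparison to nested iteration}

Theorem~\ref{thm:square} shows that $\kappa\le\bar\kappa$ is only possible if
\begin{equation}\label{eq:necessary}
 N_j\ge\min\Big\{\frac1{8h_j},\ \frac1{22}\ln\frac{c\,h_j^4}{\sqrt{\bar\kappa}\,\nu}\Big\}
 \qquad\mbox{for }3\le j<J .
\end{equation}
On all levels with $h_j\ln(1/\nu)\le1$ this is sharp, up to additive and multiplicative constants. To see this we apply the classical estimate for nested iteration \cite{Hackbusch} in symmetrized form. We write $\ln_+=\max\{\ln,0\}$.

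\begin{proposition}
For the model problem and all $J\ge1$, $\nu>0$ there is a symmetric surrogate of accuracy $1/16$, built from damped Jacobi sweeps, such that
\[
 \kappa\le C,\qquad N_j\le C\big(1+\ln_+(h_j^4/\nu)\big)\quad\forall j,
\]
with an absolute constant $C$.
\end{proposition}
\begin{proof}
The symmetric V-cycle with suitably damped Jacobi smoothing contracts the energy norm on the square by a factor that is independent of the level \cite{BH}. Let $P_l$ be the Ritz projection onto $Y_l$. Let $E_l$ be the error propagation operator on $Y_h$ of a fixed number of such cycles on the levels $1,\dots,l$, chosen so that $\|E_lP_l\|_A\le\frac14$. Then $E_l$ is $a$-selfadjoint, $\|E_l\|_A\le1$, and $I-E_l=P_l(I-E_l)P_l$.

Let $j_*$ be the least level $j\ge1$ with $h_j^4\le\nu$, or $j_*=J$ if there is none. With $m=1+\lceil\ln_+(h^4/\nu)\rceil$ we set
\[
 F=E_J^mE_{j_*}\cdots E_1,\qquad\tilde A^{-1}=(I-F^*F)A^{-1},
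\]
where $F^*=E_1\cdots E_{j_*}E_J^m$. This surrogate is realized by running the cycles in the indicated order from the initial guess zero. Its accuracy is $\|F\|_A^2\le\frac1{16}$. Level $l$ is visited by $2m+2\max\{j_*-l+1,0\}$ of the factors, which gives the bound on $N_j$.

Let $e_0=A^{-1}f$ and $e_l=E_le_{l-1}$. Since $e_{l-1}-e_0\in Y_l$, the $H^2$ regularity of the square gives
\[
 \|e_l\|_A\le\|(I-P_l)e_0\|_A+\tfrac14\|e_{l-1}\|_A\le Ch_l\|f\|+\tfrac14\|e_{l-1}\|_A .
\]
By induction $\|e_l\|_A\le2Ch_l\|f\|$. Therefore
\[
 0\le(f,(A^{-1}-\tilde A^{-1})f)=\|Fe_0\|_A^2\le C\,16^{-m}h_{j_*}^2\|f\|^2\le C\sqrt\nu\,\|f\|^2 .
\]
By symmetry $\varepsilon\le C\sqrt\nu$, and the second estimate in \eqref{eq:upper} bounds $\kappa$.
\end{proof}

\begin{remark}
The model problem also shows that the exponent of $k$ in Theorem~\ref{thm:main} is optimal for $d=2$. Let $\omega_c$ be exactly the upper half. On the $k$-th discrete sine mode in $x_1$, the map $S$ has rank at most one, because the state on $\omega$ is determined by its value at $x_2=\frac12$. Its norm on this mode is at most $(\pi k)^{-2}$. So the $k$-th singular value of $S$ is at most $(\pi k)^{-2}$, and \eqref{eq:hidden} cannot hold with a larger $s$.
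\end{remark}

\section{Conclusion and Outlook}

Under Assumption~\ref{as:geo} and on fine meshes, the order $\nu^{-2}$ in the estimates of \cite{SSW} is attained by every surrogate of fixed accuracy and bounded off-diagonal rank. Better local smoothers, higher order elements, or a larger fixed Chebyshev degree only change the constants. For the model problem, robustness requires an amount of smoothing that increases towards the coarse grids, as in nested iteration. By \eqref{eq:W}, a bounded number of sweeps on the finest grid can then only suffice for $\nu\gtrsim h^4$.

These results have three limitations. First, the constants decay quickly with the number of sweeps, so for an accurate surrogate the growth may only appear at small $\nu$. Second, the experiments in \cite{SSW} concern boundary control, which is not covered here, and it would be interesting to know the true exponent in that case. Third, our iteration count refers to PDP as a gradient method with exactly solved subproblems. For a cg accelerated variant, Theorem~\ref{thm:main} produces many outliers at both ends of the spectrum, but a lower bound on the number of steps would also require information on their spacing.

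\end{document}
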